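# A Generalized Ky Fan Minimax Inequality with Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence result for the generalized inequality of Joly and Mosco in which convexity may fail on a large set. We assume a lower semicontinuity property and an inward condition on the boundary of a compact convex truncation of the domain. The points lying inside the convex hull of their own improvements are sorted by the dimension $k$ of that hull. In $\mathbb R^n$, a solution exists if, for each $k\ge 1$, the $k$th of these sets has trivial compactly supported mod 2 cohomology in degree $k$. The same holds in Banach spaces when the exceptional points form a set of finite covering dimension. Neither this restriction nor any single degree $k$ can be omitted. The result contains the theorem of Castellani and Giuli (J Optim Theory Appl 190:343–357, 2021), where the space is finite-dimensional and there are no exceptional points.

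**Keywords** Quasiequilibrium problem · Ky Fan minimax inequality · Fixed point · Cohomology with compact supports

**Mathematics Subject Classification** 47J20 · 49J35 · 49J40 · 54C65 · 55M20

## 1 Introduction

The minimax inequality of Ky Fan [12] gives conditions under which some point of a convex set cannot be improved upon by any other. In quasiequilibrium problems the admissible competitors depend on the point under examination. Joly and Mosco [15] placed both models in one format by encoding the constraint in an extended-valued bifunction.

For nonmonotone problems with lower semicontinuous constraints, existence is usually obtained by combining a selection theorem of Michael [17] with a fixed-point theorem. This was done in finite dimension in [3, 7, 8, 9], and in infinite dimension, for special classes of convex values, in [4, 6]. Castellani and Giuli [5] carried the method over to the Joly–Mosco problem on unbounded subsets of $\mathbb R^n$. The method rests on a convexity assumption: no point belongs to the convex hull of the points that improve upon it.

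Hypotheses of this kind are known to tolerate *small* exceptions. Michael and Pixley [19] allow a closed-valued map to have nonconvex values over a zero-dimensional set. László and Viorel [16] impose the assumptions of an equilibrium problem on suitable dense subsets. Closest to the present work are the lower bounds for the dimension of fixed-point sets due to Saint Raymond [21], Naselli Ricceri [20] and Gel'man [13], and Michael's selections avoiding a set [18]. They compare the dimension of a set of points with the dimension of the values of the map.

Our purpose is to show that the exceptional set need not be small. Under a lower semicontinuity assumption and a boundary condition on a compact truncation of the domain, it is enough that one cohomology group vanishes for each dimension of the values. In infinite-dimensional spaces we also need the exceptional set to have finite covering dimension. The criterion covers problems with continuous data in which convexity fails on an open dense set of full measure (Example 3). Such problems are outside the scope of both [5] and the dimension estimates. Both existence theorems of [5] are special cases.

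Instead of a single selection, the proof uses a finite-dimensional family of selections built with exponential weights. Over each stratum of the exceptional set, the zeros of this family form a vector bundle. Three classical ideas enter the argument: the parametrization of a convex set by an exponential family [1], the fixed-point transfer of Dold [10], and the inwardness condition of Halpern and Bergman [14].

## 2 The Problem and the Notations

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$. We are given $f:C\times C\to\mathbb R$ and $\varphi:C\times C\to(-\infty,+\infty]$ such that all the sets
$$D_\varphi(x)=\{y\in C:\varphi(x,y)<+\infty\}$$
are nonempty. The problem of Joly and Mosco is
$$\text{find } x\in C \text{ such that } f(x,y)+\varphi(x,y)\ge\varphi(x,x)\quad\text{for all } y\in C. \tag{1}$$
For $\varphi\equiv0$ this is the Ky Fan inequality. Let $K:C\rightrightarrows C$ have nonempty values, and let $\delta(y,K(x))$ equal $0$ if $y\in K(x)$ and $+\infty$ otherwise. The choice $\varphi(x,y)=\delta(y,K(x))$ gives the quasiequilibrium problem
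$$\text{find } x\in K(x)\text{ such that } f(x,y)\ge0\quad\text{for all } y\in K(x). \tag{2}$$

We write $\operatorname{co}$, $\operatorname{cl}$, $\operatorname{ri}$, $\partial$ and $\operatorname{fix}$ for convex hull, closure, relative interior, boundary and set of fixed points. A map $\Psi$ is *lower semicontinuous* if $\{x:\Psi(x)\cap\Omega\neq\emptyset\}$ is open for every open $\Omega$. Lower semicontinuity *on a set* refers to the restriction of $\Psi$ to that set. The property is preserved by taking closures or convex hulls of the values.

The improvements of $x$ are the elements of
$$F(x)=\{y\in C: f(x,y)+\varphi(x,y)<\varphi(x,x)\}.$$
Thus $x$ solves (1) exactly when $F(x)=\emptyset$. We have $F(x)\subseteq D_\varphi(x)$, with equality if $x\notin\operatorname{fix}D_\varphi$. For $x\in\operatorname{fix}D_\varphi$ put $\psi(x,y)=f(x,y)+\varphi(x,y)-\varphi(x,x)$. The result to be improved is the following.

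**Theorem A** ([5, Theorem 1]). *Let $E=\mathbb R^n$ and $f(x,x)=0$ on $\operatorname{fix}D_\varphi$. Problem (1) is solvable under the following conditions.*

- *(A1) $x\notin\operatorname{co}F(x)$ for every $x\in C$.*
- *(A2) $D_\varphi$ is lower semicontinuous with convex values, $\operatorname{fix}D_\varphi$ is closed, and $\operatorname{co}F$ is lower semicontinuous on it.*
- *(A3) If $x\in\operatorname{fix}D_\varphi$, $\psi(x,y)=0$ and $\psi(x,z)<0$, then $\psi(x,\cdot)<0$ on the open segment between $y$ and $z$.*
- *(A4) For some continuous quasiconvex $\mu:\mathbb R^n\to\mathbb R$ and some $r$, the set $C\cap\{\mu\le r\}$ is nonempty and bounded, and $D_\varphi(x)$ meets $\{\mu<r\}$ at each of its points. Moreover, every $x\in\operatorname{fix}D_\varphi$ with $\mu(x)=r$ admits $y\in D_\varphi(x)$ with $\mu(y)<r$ and $\psi(x,y)\le0$.*

By [5, Theorem 2], the last sentence of (A4) can be deleted when $\operatorname{fix}D_\varphi$ is countable.

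We now collect the tools needed later. A *face* of a convex set is a convex subset that contains the endpoints of any segment of the set as soon as it contains an interior point of that segment. For a convex set $B$, let $I(B)$ be the set of points of $\operatorname{cl}B$ lying in no proper closed face of $\operatorname{cl}B$. These are the *inside points* of [17]. If $B$ is finite-dimensional, then $I(B)=\operatorname{ri}B\subseteq B$. The tangent cone at $x\in B$ is
$$T_B(x)=\operatorname{cl}\{\lambda(y-x):\lambda>0,\ y\in B\}.$$
The symbol $\dim$ denotes covering dimension, which for convex sets is the affine dimension.

- **(M)** A lower semicontinuous map from a metric space to a separable Banach space, with nonempty closed convex values, has continuous selections $u_1,u_2,\dots$ such that $\{u_i(x)\}$ is dense in the value at $x$, for every $x$ [17, Lemma 5.2].
- **(D)** A separable metric space of dimension at most $d$ is the union of $d+1$ subspaces of dimension at most $0$. Every open cover of such a subspace has a disjoint open refinement [11, Chapter 1].

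All homology and cohomology groups have coefficients in $\mathbb Z_2$. We denote by $H^k$ the Čech cohomology of compact pairs, and by $H^k_c$ the cohomology with compact supports of locally compact separable metric spaces. We use the following standard facts [2, 22].

- **(H1)** For a compact pair, $H^k(S,S')=H^k_c(S\setminus S')$. The cohomology of a decreasing intersection of compact pairs is the direct limit of their cohomologies. The same holds for $H_c^k$ and increasing unions of open sets.
- **(H2)** If $Y'$ is closed in $Y$, then $H^k_c(Y\setminus Y')\to H^k_c(Y)\to H^k_c(Y')$ is exact.
- **(H3)** If $\mathcal E$ is a real vector bundle of rank $p$ over $Y$, then $H_c^{k+p}(\mathcal E)\cong H^k_c(Y)$ (Thom isomorphism).
- **(H4)** $H^k_c(Y)=0$ for $k>\dim Y$.
- **(H5)** If $Y$ is a $d$-manifold without boundary, then $H^k_c(Y)\cong H_{d-k}(Y)$. All the groups $H_c^k$ of a closed half-space vanish. For a disjoint union of open sets, $H^k_c$ is the direct sum.

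## 3 The Main Result

Fix an open convex set $L\subseteq E$ such that
$$C\cap L\ne\emptyset\qquad\text{and}\qquad X=C\cap\operatorname{cl}L\ \text{ is compact}. \tag{3}$$
If $C$ is compact, one may take $L=E$. For $A\subseteq C$ define
$$F_A(x)=\begin{cases}F(x)&\text{if }x\in A,\\ D_\varphi(x)&\text{if }x\notin A.\end{cases}$$
The basic choice is $A=C$, which gives $F_A=F$. A smaller $A$ lets us disregard $f$ where it behaves badly. The *exceptional set* and its strata are
$$Z=\{x\in C\cap L: x\in I(\operatorname{co}F_A(x))\},$$
$$Z_k=\{x\in C\cap L:\ \dim\operatorname{co}F_A(x)=k,\ x\in\operatorname{ri}\operatorname{co}F_A(x)\},\qquad k=0,1,2,\dots$$

**Theorem 1.** *Let $L$ satisfy (3) and let $A\subseteq C$. Suppose that $f(x,x)\ge0$ on $\operatorname{fix}D_\varphi$ and that*

- *(i) $\operatorname{co}F_A$ is lower semicontinuous on $X$;*
- *(ii) if $x\in C\cap\partial L$ and $F_A(x)\neq\emptyset$, then $x+\lambda(y-x)\in L$ for some $y\in\operatorname{co}F_A(x)$ and $\lambda>0$;*
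- *(iii) $\dim Z<\infty$, which is automatic when $E=\mathbb R^n$;*
- *(iv) $H^k_c(Z_k)=0$ for every $k\ge1$.*

*Then problem (1) has a solution in $X$.*

The proof needs three lemmas and a proposition. The first lemma, applied to $G(x)=\operatorname{co}F_A(x)-x$, shows that the sets $Z_k$ are locally compact, so that (iv) makes sense.

**Lemma 1.** *Let $G:X\rightrightarrows E$ be lower semicontinuous with convex, possibly empty, values. For each integer $k\ge0$, the set $\{x:\dim G(x)=k,\ 0\in\operatorname{ri}G(x)\}$ is locally closed in $X$.*

*Proof.* Linear independence is stable under small perturbations. Hence $m(x)=\dim\operatorname{span}G(x)$ is lower semicontinuous and $\{m=k\}$ is locally closed. We show that the set in the statement is open in $\{m=k\}$. For $k=0$ this holds because $\{x:G(x)\neq\emptyset\}$ is open.

Let $k\ge1$ and let $x$ belong to the set. There are independent $y_1,\dots,y_k\in G(x)$ with $y_0=-(y_1+\dots+y_k)\in G(x)$. Suppose $x_j\to x$ and $m(x_j)=k$, and choose $y_i^j\in G(x_j)$ converging to $y_i$. For large $j$, the vectors $y_1^j,\dots,y_k^j$ form a basis of $\operatorname{span}G(x_j)$. The coordinates of $y_0^j$ in this basis tend to $-1$. So $0$ is eventually in the relative interior of the $k$-simplex with vertices $y_0^j,\dots,y_k^j$. □

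The next lemma is a version of the fixed-point transfer [10] for tangent fields. We include a proof.

**Lemma 2.** *Let $N\ge1$ and let $V:X\times\mathbb R^N\to E$ be continuous, with $V(x,t)\in T_X(x)$ for all $(x,t)$. Then $\Sigma=V^{-1}(0)$ satisfies $H^N_c(\Sigma)\ne0$.*

*Proof.* Let $P\subseteq\mathbb R^N$ be a closed ball centered at $0$, and let $\alpha$ generate $H^N(P,\partial P)$. For a compact set $S\subseteq E\times P$, denote by
$$\alpha_S\in H^N\big(S,\,S\cap(E\times\partial P)\big)$$
the pullback of $\alpha$ under the projection. By (H1), as $P$ increases the classes $\alpha_{\Sigma\cap(X\times P)}$ represent a single element of $H^N_c(\Sigma)$, which vanishes only if one of them does.

Suppose that $\alpha_{\Sigma\cap(X\times P)}=0$ for some $P$. By (H1) there is $\varepsilon>0$ such that $\alpha_{S_\varepsilon}=0$, where
$$S_\varepsilon=\{(x,t)\in X\times P:\|V(x,t)\|\le\varepsilon\}.$$
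Tangency and compactness give a finite open cover $\{O_j\}$ of $X\times P$, points $y_j\in X$ and numbers $\lambda_j>0$ such that $\|V(x,t)-\lambda_j(y_j-x)\|<\varepsilon$ on $O_j$. With a subordinate partition of unity $\{\rho_j\}$, set
$$h=\frac{\sum_j\rho_j\lambda_jy_j}{\sum_j\rho_j\lambda_j}.$$
This map takes values in the polytope $X_0=\operatorname{co}\{y_j\}$, and $h(x,t)=x$ implies $(x,t)\in S_\varepsilon$.

Regard $X_0$ as a subset of a Euclidean space $\mathbb R^p$ with $p\ge1$. Let $B$ be a closed ball centered at $0$ with $X_0$ in its interior, and let $\pi:B\to X_0$ be the nearest point map. Define
$$u(x,t)=x-h(\pi(x),t),\qquad (x,t)\in B\times P.$$
Since $u^{-1}(0)\subseteq S_\varepsilon$, we have $\alpha_{u^{-1}(0)}=0$. Put $Q^-=\{|u|\le\eta\}$ and $Q^+=\{|u|\ge\eta\}$. By (H1) we can choose $\eta>0$ such that $\alpha_{Q^-}=0$ and $\eta<\operatorname{dist}(\partial B,\operatorname{co}(X_0\cup\{0\}))$. By excision and the exact sequence of a triple, $\alpha_{B\times P}$ comes from
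$$H^N\big(B\times P,\ Q^-\cup(B\times\partial P)\big).$$

Let $\beta\in H^p(B\times P,\partial B\times P)$ be the pullback of the generator of $H^p(B,\partial B)$. The maps $x-s\,h(\pi(x),t)$, $s\in[0,1]$, form a homotopy of maps of pairs
$$(B\times P,\partial B\times P)\to(2B,\{z\in 2B:|z|\ge\eta\}).$$
Hence $\beta$ is the pullback under $u$ of the generator of the last pair. In particular, $\beta$ comes from $H^p(B\times P,Q^+)$.

Since $Q^-\cup Q^+=B\times P$, the cup product $\alpha_{B\times P}\smile\beta$ is zero. But by the Künneth formula it generates $H^{N+p}(B\times P,\partial(B\times P))\cong\mathbb Z_2$, a contradiction. □

The third lemma is needed only in infinite dimension. For $E=\mathbb R^n$ one can take $\Lambda(x)$ to be the identity.

**Lemma 3.** *Let $v_i:X\to E$, $i\ge1$, be continuous, and put $m(x)=\dim\operatorname{span}\{v_i(x):i\ge1\}$. Let $Y\subseteq X$ satisfy $\dim Y\le d$ for an integer $d\ge0$. Then there are $N\ge1$ and a norm-continuous family of bounded linear operators $\Lambda(x):E\to\mathbb R^N$, $x\in X$, such that*
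$$\dim\operatorname{span}\{\Lambda(x)v_i(x):i\ge1\}\ge\min\{m(x),d+1\}\qquad\text{for all }x\in Y.$$

*Proof.* By (D), write $Y=Y^0\cup\dots\cup Y^d$ with $\dim Y^c\le0$. Fix $c$ and $j\in\{1,\dots,d+1\}$, and let $Y'=\{x\in Y^c:m(x)\ge j\}$.

For each point of $Y'$, the Hahn–Banach theorem gives an operator $\ell:E\to\mathbb R^j$ of norm one such that the vectors $\ell v_i$ span $\mathbb R^j$ at that point, and hence near it. By (D) there are a partition of $Y'$ into relatively open sets $O'_s$, open subsets $O''_s\supseteq O'_s$ of $X$, and operators $\ell_s$ of norm one such that the vectors $\ell_sv_i(x)$ span $\mathbb R^j$ for $x\in O''_s$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, the sets
$$O_s=\{x\in O''_s:\operatorname{dist}(x,O'_s)<\operatorname{dist}(x,Y'\setminus O'_s)\}$$
are open in $X$, pairwise disjoint, and cover $Y'$. Define
$$\Lambda_{c,j}(x)=\sum_s\min\{1,\operatorname{dist}(x,X\setminus O_s)\}\,\ell_s.$$
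At most one term is nonzero at each point, so $\Lambda_{c,j}$ is $2$-Lipschitz. The vectors $\Lambda_{c,j}(x)v_i(x)$ span $\mathbb R^j$ for $x\in Y'$. Take for $\Lambda(x)$ the operator whose components are all the $\Lambda_{c,j}(x)$. □

**Proposition 1.** *Let $L$ satisfy (3), and let $G:X\rightrightarrows E$ be lower semicontinuous with nonempty closed convex values $G(x)\subseteq T_C(x)$. Suppose that for each $x\in C\cap\partial L$ there are $v\in G(x)$ and $\lambda>0$ with $x+\lambda v\in L$. Put*
$$Z(G)=\{x\in C\cap L:0\in I(G(x))\},\qquad Z_k(G)=\{x\in Z(G):\dim G(x)=k\}.$$
*If $\dim Z(G)<\infty$, then $H^k_c(Z_k(G))\ne0$ for some integer $k\ge0$.*

*Proof.* Fix an integer $d\ge0$ with $\dim Z(G)\le d$.

*Step 1: truncation.* For $x\in X$ let
$$J(x)=\{v\in E: x+\lambda v\in L\text{ for some }\lambda>0\},\qquad \Gamma(x)=\operatorname{cl}(G(x)\cap J(x)).$$
The map $J$ has open graph and convex values. Therefore $\Gamma$ is lower semicontinuous with nonempty closed convex values. For $x\in C\cap L$ we have $J(x)=E$, so $\Gamma(x)=G(x)$.

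We claim that $\Gamma(x)\subseteq T_X(x)$. Any $v\in G(x)\cap J(x)$ is a limit of vectors $v'=\lambda(y-x)$ with $\lambda>0$ and $y\in C$. Since $J(x)$ is open, we may assume $v'\in J(x)$. Then $x+sv'\in X$ for small $s>0$, which proves the claim.

In particular, the values of $\Gamma$ lie in the closed linear span of $X$, which is separable. Let $u_i$ be selections of $\Gamma$ as in (M), and put $v_i=u_i/(1+\max_X\|u_i\|)$.

*Step 2: the family of fields.* Let $m$, $N$ and $\Lambda$ be as in Lemma 3 with $Y=Z(G)$. Note that $m(x)=\dim G(x)$ on $Z(G)$. The functions $a_i(x)=\Lambda(x)v_i(x)$ are continuous and uniformly bounded. For $(x,t)\in X\times\mathbb R^N$ define
$$V(x,t)=\sum_{i\ge1}2^{-i}e^{\langle t,a_i(x)\rangle}v_i(x),\qquad \Phi(x,t)=\sum_{i\ge1}2^{-i}e^{\langle t,a_i(x)\rangle}.$$
Both series converge uniformly for bounded $t$, and
$$\nabla_t\Phi(x,t)=\Lambda(x)V(x,t). \tag{4}$$
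As $T_X(x)$ is a closed convex cone, it contains $V(x,t)$. By Lemma 2, $\Sigma=V^{-1}(0)$ satisfies $H^N_c(\Sigma)\ne0$.

*Step 3: if $(x,t)\in\Sigma$, then $x\in Z(G)$.* After normalization, $V(x,t)=0$ becomes an absolutely convergent relation
$$\sum_i\theta_iu_i(x)=0,\qquad\theta_i>0,\quad\sum_i\theta_i=1. \tag{5}$$
Suppose $x\in\partial L$, and choose $x^*\in E^*$ with $x^*(z-x)>0$ for all $z\in L$. Then $x^*$ is positive on $J(x)$, so it is nonnegative and not identically zero on $\Gamma(x)$. By density it is positive at some $u_i(x)$, which contradicts (5). Thus $x\in L$ and $\Gamma(x)=G(x)$.

Since $G(x)$ is closed and convex, (5) shows that $0\in G(x)$. It also shows that for each $i$ we have $0=\theta_iu_i(x)+(1-\theta_i)z_i$ with $z_i\in G(x)$. A closed face containing $0$ therefore contains every $u_i(x)$, and so equals $G(x)$. Hence $0\in I(G(x))$.

*Step 4: the strata of $\Sigma$ are vector bundles.* Let $W(x)=\operatorname{span}\{a_i(x):i\ge1\}$ and $w(x)=\dim W(x)$. Both $V(x,\cdot)$ and $\Phi(x,\cdot)$ are invariant under translations by $W(x)^\perp$, and $\Phi(x,\cdot)$ is strictly convex on $W(x)$. By (4), every zero of $V(x,\cdot)$ minimizes $\Phi(x,\cdot)$. So, whenever the zero set of $V(x,\cdot)$ is nonempty, it equals
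$$\tau(x)+W(x)^\perp,$$
where $\tau(x)$ is the unique minimizer of $\Phi(x,\cdot)$ on $W(x)$.

For $0\le k\le N$, let $\Sigma_k=\{(x,t)\in\Sigma:w(x)=k\}$ and let $Y_k$ be its projection on $X$. Since $w$ is lower semicontinuous, $\Sigma_0\cup\dots\cup\Sigma_k$ is closed in $\Sigma$, and $\Sigma_k$ is locally compact. Near any point of $Y_k$, the same $k$ functions $a_i$ give a basis of $W$ on $Y_k$. Hence the orthogonal projection onto $W(x)$ is continuous on $Y_k$.

The function $\tau$ is also continuous on $Y_k$. Let $x_j\to x$ in $Y_k$, and let $s_j$ be the projection of $\tau(x)$ onto $W(x_j)$, so that $s_j\to\tau(x)$. Suppose that $|\tau(x_j)-s_j|\ge\eta>0$ along a subsequence. Let $t_j$ be the point of the segment $[s_j,\tau(x_j)]$ at distance $\eta$ from $s_j$. By convexity, $\Phi(x_j,t_j)\le\Phi(x_j,s_j)$. A cluster point of $(t_j)$ is then a minimizer of $\Phi(x,\cdot)$ on $W(x)$ at distance $\eta$ from $\tau(x)$, which is impossible.

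It follows that $(x,t)\mapsto(x,t-\tau(x))$ is a homeomorphism of $\Sigma_k$ onto
$$\{(x,s):x\in Y_k,\ s\in W(x)^\perp\},$$
a vector bundle of rank $N-k$ over $Y_k$. The base $Y_k$ is homeomorphic to the zero section, so it is locally compact. By (H3),
$$H^N_c(\Sigma_k)\cong H^k_c(Y_k).$$
If all these groups vanished, repeated use of (H2) would give $H^N_c(\Sigma)=0$. Therefore $H^k_c(Y_k)\neq0$ for some $k$. By Step 3 we have $Y_k\subseteq Z(G)$, so (H4) forces $k\le d$.

*Step 5: $Y_k=Z_k(G)$ for this $k$.* On $Z(G)$ we have
$$\min\{m(x),d+1\}\le w(x)\le m(x).$$
As $k\le d$, the conditions $w(x)=k$ and $m(x)=k$ are equivalent on $Z(G)$. This gives $Y_k\subseteq Z_k(G)$.

Conversely, let $x\in Z_k(G)$ and $M=\operatorname{span}G(x)$. Then $w(x)=k$, so $\Lambda(x)$ maps $M$ isomorphically onto $W(x)$. Write a nonzero $t\in W(x)$ as $\Lambda(x)v$ with $v\in M$. Since $0\in\operatorname{ri}G(x)$, a positive multiple of $v$ lies in $G(x)$. By density, $\langle t,a_i(x)\rangle>0$ for some $i$.

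Thus the convex function $\Phi(x,\cdot)$ tends to $+\infty$ along every ray of $W(x)$ issuing from $0$, and it attains its minimum on $W(x)$ at some $t_0$. Its gradient lies in $W(x)$, so it vanishes at $t_0$. By (4), $\Lambda(x)V(x,t_0)=0$. Since $V(x,t_0)\in M$, we get $V(x,t_0)=0$, and so $x\in Y_k$. □

*Proof of Theorem 1.* Suppose that $F(x)\neq\emptyset$ for every $x\in X$. Since $F(x)\subseteq F_A(x)\subseteq C$, the map
$$G(x)=\operatorname{cl}\operatorname{co}F_A(x)-x$$
has nonempty closed convex values contained in $T_C(x)$. We have $Z(G)=Z$ and $Z_k(G)=Z_k$, and by (i)–(iii) Proposition 1 applies. In view of (iv) it gives $H^0_c(Z_0)\ne0$, so there is $x\in Z_0$. Then $F_A(x)=\{x\}$, and therefore $F(x)=\{x\}$. This means that $x\in\operatorname{fix}D_\varphi$ and $f(x,x)<0$, a contradiction. □

**Remark 1.** By (H4), condition (iv) holds in degree $k$ when $\dim Z_k<k$. It also holds for many sets of larger dimension. By (H5), if $Z_k$ is a $d$-manifold without boundary, it only requires $H_{d-k}(Z_k)=0$. For instance, $Z_k$ may be a topological sum of closed half-spaces and of open cells of any dimensions other than $k$.

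The next two examples show that no degree can be left out of (iv), and that (iii) cannot be dropped.

**Example 1.** Let $1\le k\le n$, $A=C=[-1,1]^n$, $L=\mathbb R^n$ and $Q=[-1,1]^k\times\{0\}^{n-k}$. Take $\varphi(x,y)=\delta(y,Q)$ and $f(x,y)=-\|y-x\|^2$. Then $F(x)=Q\setminus\{x\}$ is dense in $Q$, so $F$ is lower semicontinuous and $Z=Z_k=\operatorname{ri}Q$. The only assumption of Theorem 1 that fails is (iv) in degree $k$, and there is no solution.

**Example 2.** Let $L=E=\ell^2$, $A=C=\{x:|x_j|\le1/j\text{ for all }j\}$ and $\varphi\equiv0$. We use a lexicographic construction. Put $s_j(x)=1$ if $x_j\le0$ and $s_j(x)=-1$ otherwise. Let $f(x,y)=-1$ if $y-x$ has a last nonzero coordinate, say the $j$th, and its sign is $s_j(x)$. Let $f(x,y)=0$ in all other cases.

Each $F(x)$ is convex and omits $x$. For every $z\in C$ it contains the points
$$(z_1,\dots,z_{j-1},\ x_j+s_j(x)/j,\ x_{j+1},\dots),$$
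which converge to $z$. So $F(x)$ is dense in $C$, the map $F$ is lower semicontinuous, and every $Z_k$ is empty. All assumptions other than (iii) hold, and there is no solution.

The freedom in the choice of $A$ leads to a criterion whose topological condition involves only $A$ and the constraint. Put
$$R_k=\{x\in C\cap L:\dim D_\varphi(x)=k,\ x\in\operatorname{ri}D_\varphi(x)\},$$
and consider the following assumption.

- **(K)** $D_\varphi$ is lower semicontinuous with convex values. If $E$ is infinite-dimensional, these values are closed and $\dim(L\cap\operatorname{fix}D_\varphi)<\infty$.

**Theorem 2.** *Assume (3), (K) and $f(x,x)\ge0$ on $\operatorname{fix}D_\varphi$. Let $A\subseteq\operatorname{fix}D_\varphi$ be closed in $E$, and suppose that*

- *(a) $\operatorname{co}F$ is lower semicontinuous on $A$ and has no fixed point in $A$;*
- *(b) condition (ii) of Theorem 1 holds;*
- *(c) $H^k_c(R_k\setminus A)=0$ for every $k\ge1$.*

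*Then problem (1) has a solution in $X$.*

*Proof.* We first check (i) by the usual gluing argument (see [8, Lemma 2.4]). On the relatively open set $C\setminus A$, the map $\operatorname{co}F_A$ equals $D_\varphi$. Let $x\in A$ and let $\Omega$ be an open set meeting $\operatorname{co}F(x)$. Then $\Omega$ also meets $D_\varphi(x)$. For $x'$ near $x$ it meets $D_\varphi(x')$, and it meets $\operatorname{co}F(x')$ if $x'\in A$. This proves (i).

By (K), $I(\operatorname{co}F_A(x))\subseteq D_\varphi(x)$ for all $x$. Hence
$$Z\subseteq L\cap\operatorname{fix}D_\varphi, \tag{6}$$
and (iii) holds. Finally, (a) gives $Z_k=R_k\setminus A$, so (c) is (iv). □

**Remark 2.** Theorem A follows from Theorem 2 with $L=\{\mu<r\}$ and $A=\operatorname{fix}D_\varphi$. Conditions (3), (K) and (a) are immediate, and the sets $R_k\setminus A$ are empty.

To check (b), let $x\in C\cap\partial L$, so that $\mu(x)=r$, and let $z\in F(x)$. If $x\notin A$, then $F(x)=D_\varphi(x)$ meets $L$ by (A4). If $x\in A$, take $y\in L$ as in (A4). Either $y\in F(x)$, or $\psi(x,y)=0$ and by (A3) the points of the open segment from $y$ to $z$ near $y$ lie in $F(x)\cap L$.

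Thus (A3), and the requirement that $D_\varphi(x)$ meet $L$, are needed only on $C\cap\partial L$ once (3) holds. The same argument recovers the nonmonotone case of [8, Theorem 3.1].

The opposite choice $A=\emptyset$ gives [5, Theorem 2], because a countable set has dimension at most $0$ and (H4) applies. In that case (A1), (A3), the lower semicontinuity of $\operatorname{co}F$ and the closedness of $\operatorname{fix}D_\varphi$ are all superfluous.

**Remark 3.** Let $A=C$. If (A1) holds and each $\operatorname{co}F(x)$ contains its inside points, then $Z=\emptyset$ in any Banach space. This is the class of convex values used in [4].

Theorem 1 also does not need $\operatorname{fix}D_\varphi$ to be closed. Take $C=[0,1]$, $\varphi(x,y)=-\log y$ and $f(x,y)=c(x)(y-x)$ with $c$ continuous. Then $\operatorname{fix}D_\varphi=(0,1]$, while $F$ has open lower sections, convex values and no fixed points.

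## 4 Particular Cases

We now specialize $f$ and $\varphi$.

### 4.1 The Case $\varphi\equiv0$

Here $F(x)=\{y\in C:f(x,y)<0\}$. Even when $Z$ is empty, Theorem 1 covers problems that Theorem A does not. For $C=\mathbb R$ and $f(x,y)=e^{y^2}-x$, condition (A4) fails [5, Example 3]. However, $F$ has open lower sections, convex values and no fixed points. Condition (ii) holds with $L=(-2,2)$, since $F(-2)=\emptyset$ and $0\in F(2)$.

Values of several different dimensions arise naturally in games. Consider finitely many players, with compact convex strategy sets $C_i\subseteq\mathbb R^{n_i}$ having nonempty interior ($n_i\ge1$), and continuous losses $\theta_i$ on $C=\prod_iC_i$. The better replies of player $i$ are
$$P_i(x)=\{y_i\in C_i:\theta_i(y_i,x_{-i})<\theta_i(x)\}.$$
For a nonempty set $S$ of players, put $n_S=\sum_{i\in S}n_i$ and
$$Z^S=\{x\in C: x_i\in\operatorname{int}\operatorname{co}P_i(x)\text{ for }i\in S,\ \ P_i(x)=\emptyset\text{ for }i\notin S\}.$$

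**Corollary 1.** *If $H_c^{n_S}(Z^S)=0$ for every nonempty $S$, then this game has a Nash equilibrium in pure strategies.*

*Proof.* Let $f(x,y)=\theta_i(y)-\theta_i(x)$ if $y$ differs from $x$ exactly in the $i$th block, and $f(x,y)=0$ if there is no such $i$. Then $F(x)=\bigcup_iP_i(x)\times\{x_{-i}\}$. This map is lower semicontinuous, and it is empty exactly at the Nash equilibria.

Take $A=C$ and let $L$ be the whole space. When $F(x)\ne\emptyset$, we have $x\in\operatorname{ri}\operatorname{co}F(x)$ if and only if the convex cone generated by $F(x)-x$ is a subspace. This cone is the product of the cones generated by the sets $P_i(x)-x_i$. Each factor is $\{0\}$ or has interior points, because $P_i(x)$ is open in $C_i$.

Hence $Z_k$ is the disjoint union of the sets $Z^S$ with $n_S=k$. Each of them is open in $Z_k$, since the condition $P_i(x)\ne\emptyset$ is open. Now apply (H5) and Theorem 1. □

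If every loss is quasiconvex in the player's own variable, all the sets $Z^S$ are empty, and Corollary 1 reduces to the classical existence theorem.

### 4.2 The Case $\varphi(x,y)=\delta(y,K(x))$

Now $D_\varphi=K$ and (1) is problem (2). Suppose that $K$ is lower semicontinuous and $f(x,x)\ge0$ on $\operatorname{fix}K$. Then assumption (a) of Theorem 2 holds if $f$ is upper semicontinuous on $A\times C$ and $f(x,\cdot)$ is quasiconvex for $x\in A$. The set $A$ can be very thin.

**Example 3.** Let $k\ge1$, $C=[-1,1]^{k+1}$, $L=\mathbb R^{k+1}$ and $K(x)=[-1,1]^k\times\{x_{k+1}\}$. Then $\operatorname{fix}K=C$, and the only nonempty stratum is $R_k=(-1,1)^k\times[-1,1]$. Let $O^-$ and $O^+$ be the parts of $(-1,1)^k$ where the first coordinate is negative and positive, respectively. Put
$$U=\big(O^-\times(-1,1]\big)\cup\big(O^+\times[-1,1)\big),\qquad A=C\setminus U.$$
The set $A$ is closed, nowhere dense and of measure zero. The set $R_k\setminus A=U$ consists of two copies of a closed half-space, so $H_c^k(U)=0$. By Theorem 2, problem (2) is solvable for every $f$ that is nonnegative on the diagonal and satisfies (a) on $A$.

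For an instance with continuous data, take $k=1$, any continuous $c:C\to\mathbb R$, and
$$f(x,y)=(y_1-x_1)\big(c(x)-b(x)y_1\big),\qquad b(x)=|c(x)|+\operatorname{dist}(x,A).$$
For $x\in A$, the inequality $f(x,y)<0$ implies $c(x)(y_1-x_1)<0$. So $x\notin\operatorname{co}F(x)$, and (a) holds. For $x\in U$ we have $b(x)>|c(x)|$, so $F(x)$ contains both $(-1,x_2)$ and $(1,x_2)$ but not $x$.

Thus $F(x)$ is disconnected and (A1) fails at every point of the open dense set $U$. Every segment $K(x)$ meets $U$, so Theorem A does not apply on any of these segments either. A dimension count does not help, because $\dim Z_1=2>1$.

A bound on the dimension of $\operatorname{fix}K$ reduces the number of points on which convexity has to be tested. The next statement uses only the dimension of the sets $Z_k$, and it is close in spirit to [18, 20].

**Corollary 2.** *Assume (3), (K), and condition (ii) of Theorem 1 with $A=\operatorname{fix}K$. Let $\operatorname{fix}K$ be closed, let $\operatorname{co}F$ be lower semicontinuous on it, and let $\dim(L\cap\operatorname{fix}K)\le d$ for an integer $d\ge0$. Suppose that*
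$$\max_{y\in S}f(x,y)\ge0$$
*whenever $x\in\operatorname{fix}K$, the set $S\subseteq K(x)$ has at most $d+1$ points, and $x\in\operatorname{co}S$. Then problem (2) has a solution.*

*Proof.* The choice $S=\{x\}$ gives $f(x,x)\ge0$ on $\operatorname{fix}K$. Condition (i) and inclusion (6) follow as in the proof of Theorem 2. By (6), condition (iii) holds, and (H4) gives (iv) for $k>d$. If $k\le d$ and $x\in Z_k$, then by Carathéodory's theorem $x$ is a convex combination of at most $k+1$ points of $F(x)$. This is excluded by the hypothesis, so $Z_k=\emptyset$. □

**Example 4.** For $d\ge1$, the number $d+1$ cannot be lowered. Let $C$ be the standard simplex of $\mathbb R^{d+1}$, with vertices $e_i$, and let $K\equiv C$ and $L=\mathbb R^{d+1}$. Put $f(x,y)=-1$ if $y=e_i$ for some $i$ with $x_i<1/d$, and $f(x,y)=0$ otherwise. Then $F$ has open lower sections and nonempty values, so there is no solution. Yet $x$ is never a convex combination of at most $d$ points of $F(x)$, since its coordinates would then add up to less than $1$.

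### 4.3 The Case $f\equiv0$ and $\varphi(x,y)=\delta(y,K(x))$

The solutions of (1) are now the fixed points of $K$. Proposition 1 gives their existence together with information on their structure.

**Corollary 3.** *Assume (3) and (K), and let $K(x)\cap L\ne\emptyset$ for $x\in C\cap\partial L$. Then, for some integer $k\ge0$,*
$$H^k_c\big(\{x\in C\cap L:\dim K(x)=k,\ x\in\operatorname{ri}K(x)\}\big)\neq0.$$

*Proof.* Apply Proposition 1 to $G(x)=\operatorname{cl}K(x)-x$. By (K), the set $Z(G)$ is contained in the finite-dimensional set $L\cap\operatorname{fix}K$. □

By (H4), the set in Corollary 3 has dimension at least $k$. In particular, if all values of $K$ have dimension at least $p$, then $\dim\operatorname{fix}K\ge p$. This is the type of estimate proved in [13, 20, 21]. Corollary 3 locates the estimate in a single stratum, and it replaces the inequality on dimension by the nonvanishing of a specific group. For example, the stratum it provides can be neither a closed half-space nor an open cell of dimension greater than $k$.

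## 5 Conclusions and Further Developments

Under lower semicontinuity and an inward condition on a compact truncation, the convexity assumption of [5] can be replaced by the vanishing of the groups $H^k_c(Z_k)$. The finite dimension of the space can be replaced by that of the exceptional set. The two existence theorems of [5] correspond to the two extreme choices of $A$ in Theorem 2.

Condition (iv) is sufficient and none of its degrees is redundant, but we do not claim that it is necessary for solvability. The proof follows a single cohomology class, so a finer criterion may exist. We also leave open whether (iii) can be imposed only on the points of $Z$ where $\operatorname{co}F_A(x)$ is infinite-dimensional. Example 2 shows that some restriction on those points is unavoidable.
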